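# Noise Amplification by $\ell_q$ Minimization under an Underestimated Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted isometry bounds for $\ell_q$ minimization, $0<q<1$, require the radius of the constraint to dominate the noise. We determine what happens, for small $q$, when it does not. For every $n\times p$ matrix in general position there is an explicit critical ratio of radius to noise. At or above it, the noise amplification on $k$-sparse signals stays bounded as $q\to0$. Below it, the amplification is exponential in $1/q$, and we find the exact base. For Gaussian matrices of fixed aspect ratio and radius zero, we determine the amplification up to factors independent of $q$ and of the dimension. It is $\big(\frac{1-\rho}{1-2\rho}\big)^{1/q}$ if $k/n\to\rho\in(0,\frac12)$, and $q^{-1/4}e^{\sqrt{H/q}}$ if $k=o(n)$, where $H=\lim\frac1n\ln\binom pn$. If the signal and the noise are independent of the matrix, the amplification stays bounded.

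## I. Introduction

Compressed sensing seeks a $k$-sparse, or nearly $k$-sparse, signal $x\in\mathbb R^p$ from measurements $y=Ax+z$, where $A\in\mathbb R^{n\times p}$, $n<p$, and $z$ is noise. A well-studied nonconvex decoder is *$\ell_q$ minimization*,
$$\min\|v\|_q^q\qquad s.t.\qquad\|y-Av\|_2\le\eta,\tag{1}$$
with $0<q<1$. Without noise, decreasing $q$ can only enlarge the range of $k$ for which all $k$-sparse signals are recovered. This is the usual reason for taking $q$ small.

Guarantees for (1) are commonly stated through the *restricted isometry constant* $\delta_k$, the least $\delta$ with $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $k$-sparse $v$. Song and Xia [1] proved that if $\delta_{(s^q+1)k}<1/\sqrt{s^{q-2}+1}$ for some $s>0$, then every minimizer $\hat x$ satisfies
$$\|\hat x-x\|_2\le C\big(\|z\|_2+\eta+\sigma(A)\|x_{-\max(k)}\|_2\big),\tag{2}$$
provided that
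$$\eta\ge\|z\|_2+\sigma(A)\|x_{-\max(k)}\|_2.\tag{3}$$
Here $\sigma(A)$ is the spectral norm, and $x_{-\max(k)}$ is $x$ with its $k$ largest entries deleted. For $s=1$, the constant $C$ does not depend on $q$. Song and Xia remark that the last term of (3) may be needed in their argument.

The right side of (3) is unknown in practice. Bounds that survive a radius which is too small are given for $q=1$ in Wojtaszczyk [2] and in Brugiapaglia and Adcock [3]. For $q<1$, $\eta=0$ and Gaussian matrices, they are given in Saab and Yılmaz [4] and in Shen and Li [5]. These works use a quotient property of $A$, and their constants depend on $q$. Those of [4] diverge as $q\to0$. To our knowledge, it was not known whether the error itself diverges.

In this paper we ask how the cost of an underestimated radius depends on $q$, and we answer with matching upper and lower bounds. In particular, the divergence is real for guarantees that are uniform over signals and noise, and it can be removed from guarantees that hold in probability.

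Section II fixes notation and recalls standard facts. The results are stated in Section III and proved in Section IV. Section V concludes the paper.

## II. Preliminaries

For an index set $T$ with complement $\overline T$, let $v_T$ be $v$ with the entries outside $T$ set to zero. We identify it with a vector of $\mathbb R^{|T|}$ when convenient. Let $A_T$ be the corresponding column submatrix and $A^+$ the pseudoinverse. Let $v_1^*\ge v_2^*\ge\cdots$ be the magnitudes of the entries of $v$. Write $a_+=\max(a,0)$ and $\ln_+a=(\ln a)_+$.

**Definition 1.** For $0\le\theta\le1$, the *amplification factor* $K_q(A,k,\theta)$ is the least $K$ such that
$$\|\hat x-x\|_2\le K\|z\|_2$$
for every $k$-sparse $x$, every $z$, and every minimizer $\hat x$ of (1) with $y=Ax+z$ and $\eta=\theta\|z\|_2$.

**Lemma 1.** An $m$-sparse vector satisfies $\|v\|_q^q\le m^{1-q/2}\|v\|_2^q$. Every minimizer of (1) is $n$-sparse.

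The first claim is Hölder's inequality. The second is contained in [6, Theorem 2.1].

In the *Gaussian setting*, $A$ has independent $\mathcal N(0,1/n)$ entries, $n\to\infty$, $p/n\to\lambda\in(1,\infty)$ and $k/n\to\rho$. We put
$$H=\lambda\ln\lambda-(\lambda-1)\ln(\lambda-1),\qquad\tau(\varepsilon)=\varepsilon e^{-H/\varepsilon}.$$
"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with $q,\theta,\varepsilon$ fixed. Thus a term $o(1)$ can be absorbed in a term $Cq$. Positive constants $c,C$ may change from line to line. They never depend on $q$, nor, in the Gaussian setting, on $n$.

**Lemma 2.** In the Gaussian setting:

1. W.h.p., $\sigma(A)\le C$ and $\sigma(A^+)\le C$.
2. If $|S|=m\le n-4$, then $\mathbb P\{\sigma_{\min}(A_S)\le t\}\le\big(\frac{etn}{n-m+1}\big)^{n-m+1}$.
3. A Gaussian vector in $\mathbb R^d$ with covariance $I/n$ and any mean has norm at most $t$ with probability at most $(t\sqrt{en/d})^d$.
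4. If $F$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P\{|F(A)-\mathbb EF(A)|>t\}\le2e^{-nt^2/2}$.

Items 1 and 4 are classical, and item 2 is [7, Proposition 10.4]. Item 3 follows by multiplying the maximal density by the volume of the ball.

## III. Main Results

We begin with a fixed matrix. Let $N(\theta)$ be the least $N$ with the following property: for every $T$ with $|T|=k$ and every $z$, some $u$ satisfies
$$\|z-Au\|_2\le\theta\|z\|_2,\qquad\|u_{\overline T}\|_0\le N.$$

**Theorem 1.** Let $p>n\ge2k\ge2$, and let any $n$ columns of $A$ be linearly independent. Put
$$R=\max\Big\{1,\frac{N(\theta)}{n-2k+1}\Big\}.$$
There are $c,C,q_0>0$, depending on $A,k,\theta$, such that for $0<q\le q_0$,
$$cR^{1/q}\le K_q(A,k,\theta)\le CR^{1/q}.$$

Hence $K_q$ stays bounded as $q\to0$ exactly when $\theta\ge\theta_c$, where
$$\theta_c=\max_{|T|=k}\ \max_{\|z\|_2=1}\ \min_{|J|=n-2k+1}\operatorname{dist}(z,\operatorname{range}A_{T\cup J}).$$
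For $k\ge2$ we have $0<\theta_c<1$. Since $N(0)=n-k$, the base at radius zero is $(n-k)/(n-2k+1)$ for every such matrix.

The constants of Theorem 1 may grow with the dimension. In the remaining results they do not.

**Theorem 2.** In the Gaussian setting with $0\le\rho<\frac12$, let
$$\Phi(q)=\begin{cases}\Big(\dfrac{1-\rho}{1-2\rho}\Big)^{1/q},&\rho>0,\\[2mm] q^{-1/4}e^{\sqrt{H/q}},&\rho=0.\end{cases}$$
There are $c,C,q_0>0$, depending only on $\lambda,\rho$, such that for each $q\le q_0$, w.h.p.,
$$c\,\Phi(q)\le K_q(A,k,0)\le C\,\Phi(q).$$

**Theorem 3.** In the same setting there is $C_*=C_*(\lambda)$ for which the following hold w.h.p. for each $q\le q_0$. Here $c,C,q_0$ depend on $\lambda,\rho,\theta$.

1. If $\theta>C_*\sqrt\rho$, then $K_q(A,k,\theta)\le C$.
2. If $\rho>0$ and $\theta\le e^{-C_*/\rho}$, then $K_q(A,k,\theta)\ge c\big(\frac{1-3\rho/2}{1-2\rho}\big)^{1/q}$.

**Theorem 4.** In the Gaussian setting with $0\le\rho<1$, there are $C,q_0>0$, depending only on $\lambda,\rho$, with the following property. Let $q\le q_0$, and let $x\in\mathbb R^p$ and $z\in\mathbb R^n$ be arbitrary deterministic vectors. W.h.p., every minimizer of (1) with $y=Ax+z$ and $\eta=0$ satisfies
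$$\|\hat x-x\|_2\le C\big(\|x_{-\max(k)}\|_2+\|z\|_2\big).$$

These results settle the role of the last term in (3). Take $z=0$ and $\eta=0$, and let $L_q$ be the best constant in $\|\hat x-x\|_2\le L_q\|x_{-\max(k)}\|_2$ over all $x$. This is the $\ell_2$ instance optimality constant of Cohen, Dahmen and DeVore [8]. A tail $w$ acts as the noise $Aw$, and a noise $z$ acts as the tail $A^+z$. Therefore
$$\frac{K_q(A,k,0)}{\sigma(A^+)}-1\le L_q\le\sigma(A)K_q(A,k,0)+1.$$
If (3) is weakened to $\eta\ge\|z\|_2$, then (2) with a constant independent of $q$ is thus false for *every* matrix of Theorem 1 with $k\ge2$, however small its isometry constants.

For Gaussian matrices, $L_q$ has the order $\Phi(q)$. When $k=o(n)$, any fixed positive fraction of the true noise level removes the divergence, by Theorem 3. For fixed aspect ratio and small $q$, Theorem 4 strengthens the instance optimality in probability of [4] in two ways: the constant is independent of $q$, and every $\rho<1$ is allowed.

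## IV. Proofs

Throughout, $q$ is sufficiently small. We first derive an inequality for general matrices and prove Theorem 1. We then treat the Gaussian cases.

As in [2], [4], we compare $\hat x$ with a vector that absorbs the noise. Let $\operatorname{supp}(x)\subseteq T$, $|T|=k$ and $\|z-Au\|_2\le\eta$, so that $x+u$ is feasible. Put $h=\hat x-x-u_T$. Then
$$\|x+u_T\|_q^q-\|h_T\|_q^q+\|h_{\overline T}\|_q^q\le\|\hat x\|_q^q\le\|x+u_T\|_q^q+\|u_{\overline T}\|_q^q,$$
and so
$$\|h_{\overline T}\|_q^q-\|h_T\|_q^q\le\|u_{\overline T}\|_q^q.\tag{4}$$
By homogeneity, an upper bound for $K_q$ follows from a bound on the error for $\|z\|_2\le1$.

### A. Proof of Theorem 1

Write $N=N(\theta)$. We have $\|Av\|_2\ge c\|v\|_2$ for all $n$-sparse $v$.

*1) Upper bound.* Let $\|z\|_2\le1$, and take $u$ from the definition of $N$. Since $N\le n-k$, the vector $u$ is $n$-sparse. Hence $\|u\|_2\le C$ and $\|Ah\|_2\le C$.

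Separating the $n$ largest entries of $h$ gives $r:=\|h\|_2\le C(\|Ah\|_2+h^*_{n+1})$. So either $r\le C$ or $h^*_{n+1}\ge cr$. In the latter case, (4) gives
$$r^q\big((n+1-k)c^q-k\big)\le NC^q.$$
The bracket is at least $(n-2k+1)e^{-Cq}$, so $r\le CR^{1/q}$.

*2) Lower bound.* The choice $z=-Ax$ shows that $K_q\ge1/\sigma(A)$. We may therefore assume $R>1$.

By minimality of $N$, there are $T$ and a unit vector $z$ whose distance from $\operatorname{range}A_{T\cup J}$ exceeds $\theta$ whenever $|J|<N$. There are finitely many such $J$. Hence every $u$ with $\|z-Au\|_2\le\theta$ has at least $N$ entries of magnitude at least $c$ outside $T$.

Choose $S\supset T$ with $|S|=n+1$. Take $g\ne0$ and $v$ supported on $S$ with $Ag=0$ and $Av=z$. No entry of $g$ on $S$ vanishes. So for large $t$, the entries of $w=tg+v$ on $S$ have magnitudes in $[2c_1t,Ct]$.

Put $x=-w_T$. Then $y=Aw_{\overline T}$, and therefore $\|\hat x\|_q^q\le(n+1-k)(Ct)^q$. If $\|\hat x-x\|_2\le c_1t$, then also
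$$\|\hat x\|_q^q\ge k(c_1t)^q+Nc^q.$$
Together these force $t\ge c'R^{1/q}$. For $t=c'R^{1/q}/2$, which is large when $q$ is small, the error therefore exceeds $c_1t$. ∎

### B. Four lemmas for the Gaussian setting

In this subsection, constants depend only on $\lambda$ unless stated otherwise. Define
$$\omega(\varepsilon)=\min\{\|Av\|_2:\ \|v\|_2=1,\ \|v\|_0\le(1-\varepsilon)n\}.$$

**Lemma 3.** For $0<\varepsilon<1$, w.h.p. $\omega(\varepsilon)\ge c\tau(\varepsilon)$. For sufficiently small $\varepsilon$, w.h.p. $\omega(\varepsilon)\le C\tau(\varepsilon)$.

The lower bound is the usual union bound, as in [9]. The upper bound combines the second moment formula for spiked covariance models [10] with concentration, in the manner of Frieze [11].

*Proof.* Let $m=\lfloor(1-\varepsilon)n\rfloor$. Then $\frac1n\ln\binom pm=H+O(\varepsilon)$. Summing Lemma 2(2) with $t=c\tau(\varepsilon)$ over all supports proves the lower bound.

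For the upper bound, put $\zeta=C_1\sqrt\varepsilon\,e^{-H/\varepsilon}$ and $b=1-\zeta^2$. Define a second law for $A$ as follows. Draw a uniform $m$-set $S$ and a uniform unit vector $v$ supported on it. Then draw the rows independently from $\mathcal N(0,(I-bvv^{\top})/n)$.

Under this law, given $v$, the vector $Av\sim\mathcal N(0,\zeta^2I/n)$ is independent of the restriction of $A$ to $v^\perp$. Its squared distance from $\{Aw:\operatorname{supp}(w)\subseteq S,\ w\perp v\}$ has mean $\zeta^2(n-m+1)/n$. Also $\|v-w\|_2\ge1$ for such $w$. By Markov's inequality, the event
$$E=\{\omega(\varepsilon)\le\zeta\sqrt{3\varepsilon}\}$$
has probability at least $\frac12$ under the second law.

By Cauchy–Schwarz, $E$ has probability at least $1/(4M)$ under the original law, where $M$ is the second moment of the likelihood ratio. A Gaussian integral gives
$$M=\mathbb E\big(1-b^2\langle v,v'\rangle^2\big)^{-n/2},$$
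with $(S',v')$ an independent copy of $(S,v)$. We will show $M\le6\sqrt n$. Since $\omega(\varepsilon)$ is 1-Lipschitz in $A$, Lemma 2(4) then yields $\omega(\varepsilon)\le2\zeta\sqrt\varepsilon$ w.h.p., as required.

Let $a=\|v_{S\setminus S'}\|_2^2$ and $U=1-b^2(1-a)$, so that $U\ge\max(a,\zeta^2)$. Given $v$ and $S'$, we have $\langle v,v'\rangle=\sqrt{1-a}\,\xi$, where $\xi$ has density at most $\sqrt n(1-\xi^2)^{(m-3)/2}$ on $[-1,1]$. Put $d=n-m+3$. The weighted arithmetic–geometric mean inequality gives
$$1-b^2\langle v,v'\rangle^2=U+(1-U)(1-\xi^2)\ge\min\{1,nU/d\}^{d/n}(1-\xi^2)^{1-d/n}.$$
Integrating over $\xi$,
$$M\le2\sqrt n\,\Big(1+\mathbb E\Big(\frac d{nU}\Big)^{d/2}\Big).\tag{5}$$

Given $j=|S\setminus S'|\ge1$, the variable $a$ has a beta law. For $0\le l\le j/4$,
$$\mathbb E[a^{-l}\mid j]=\frac{\Gamma(j/2-l)\,\Gamma(m/2)}{\Gamma(j/2)\,\Gamma(m/2-l)}\le\Big(\frac{C_0n}j\Big)^l,\qquad C_0=2e^4,$$
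because $\ln t-1/t\le(\ln\Gamma)'(t)\le\ln t$. Taking $l=d/2$ shows that the values $j\ge C_0d$ contribute at most 1 to the expectation in (5).

For $j<C_0d$, take $l=j/(2C_0)$ and use $U^{-d/2}\le\zeta^{-d}(\zeta^2/a)^l$. These values contribute at most
$$\Big(\frac d{n\zeta^2}\Big)^{d/2}\binom pm^{-1}\sum_{0\le j<C_0d}\binom mj\binom{p-m}j\Big(\frac{C_0\zeta^2n}j\Big)^{j/(2C_0)},$$
where the term $j=0$ equals 1. If $C_1$ is large, the factor before the sum is at most $e^{-2\varepsilon n}$. If $\varepsilon$ is then small, each term with $j\ge1$ is at most
$$(C\zeta^cn/j)^{3j}\le e^{C'\zeta^cn}\le e^{\varepsilon n}.$$
This contribution is therefore also at most 1, and $M\le6\sqrt n$. ∎

**Lemma 4.** For $0<\varepsilon<1$, w.h.p. every $h$ with $\|Ah\|_2\le c_0\tau(\varepsilon)\|h\|_2$ satisfies, for every $T$,
$$\|h_{\overline T}\|_q^q\ge\big(n-|T|-\varepsilon n-Cqn\big)\big(\|h\|_2/\sqrt n\big)^q.$$

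*Proof.* Normalize $\|h\|_2=\sqrt n$. Let $S$ index the $n$ largest entries, and put $t_0=c_0\tau(\varepsilon)$. Deleting the entries smaller than $t_0$ leaves a vector of norm at least $\sqrt n/2$ whose image has norm at most $Ct_0\sqrt n$. If $c_0$ is small, Lemma 3 shows that more than $(1-\varepsilon)n$ entries remain. Since $a^q\ge1-q\ln_+(1/a)$, it suffices to prove
$$W:=\sum_{j\in S}\ln_+\frac1{\max(|h_j|,t_0)}\le Cn.$$

Let $t=\max(t_0,h_n^*)$. The bound is immediate if $t$ exceeds a small constant. Otherwise choose a power of two $Q$ with $t<1/Q\le2t$, and round $Qh$ toward zero to an integer vector $v$. Then $v$ is supported on $S$, and
$$Q\sqrt n/2\le\|v\|_2\le Q\sqrt n,\qquad\|Av\|_2\le C\sqrt n,$$
$$W'(v):=\sum_{j\in S}\ln_+\frac Q{1+|v_j|}\ge W-n\ln3.$$

For fixed $S$ and $Q$, the number of integer vectors in this shell with $W'(v)\ge Ln$ is at most
$$e^{n-Ln/2}\Big(\sum_{i\in\mathbb Z}\max\Big\{1,\frac Q{1+|i|}\Big\}^{1/2}e^{-i^2/Q^2}\Big)^n\le(CQe^{-L/2})^n.$$
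Each of them satisfies $\|Av\|_2\le C\sqrt n$ with probability at most $(C/Q)^n$, by Lemma 2(3). There are at most $2^p$ sets $S$, and the number of values $Q\le1/t_0$ does not depend on $n$. For a large constant $L$, w.h.p. no such vector exists. ∎

**Lemma 5.** Let $\rho<1$. W.h.p., for every $|T|=k$ and every $z$ there is $u$ with
$$Au=z,\qquad\|u_{\overline T}\|_0\le n-k,\qquad\|u\|_2\le C\|z\|_2.$$
Here $C$ depends on $\lambda,\rho$, and only on $\lambda$ if $\rho\le\frac12$.

*Proof.* Minimize $\|u_{\overline T}\|_1$ subject to $Au=z$. Modulo $\operatorname{range}A_T$ there are $n-k$ equations, so a basic optimal solution has the required support. Comparison with $A^+z$ gives $\|u_{\overline T}\|_1\le C\sqrt n\|z\|_2$.

Let $u'$ be $u_{\overline T}$ without its $l=\lfloor(1-\rho)n/2\rfloor$ largest entries. Then $\|u'\|_2\le\|u_{\overline T}\|_1/\sqrt l\le C\|z\|_2$, and hence $\|A(u-u')\|_2\le C\|z\|_2$. Apply Lemma 3 with $\varepsilon=(1-\rho)/3$ to $u-u'$. ∎

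For $v\in\mathbb R^n$, let $\Psi(v)=\sum_j(1-|v_j|^q)_+$. Note that $\Psi(tv)\le\Psi(v)+qn\ln_+(1/t)$ for $t>0$.

**Lemma 6.** Let $G\in\mathbb R^n$ be standard Gaussian and let $a,b\in\mathbb R^n$ be fixed. With probability at least $1-4^{-p}$,
$$\sup_{\beta\in\mathbb R}\Psi(G+b+\beta a)\le1+Cqn.$$

*Proof.* Suppose $a\ne0$. As a function of $\beta$, the expression is bounded, and it is convex on each of the intervals cut out by the points $\beta_i=-(G_i+b_i)/a_i$, $a_i\ne0$. So it is maximal at some $\beta_i$.

Condition on $G_i$. The other coordinates $f_j=G_j+b_j+\beta_ia_j$ are independent normal variables of variance one. They satisfy
$$(1-|f_j|^q)_+\le q\ln_+(1/|f_j|),\qquad\mathbb E\exp\big(\tfrac12\ln_+(1/|f_j|)\big)\le3.$$
Markov's inequality and a union over $i$ bound the failure probability by $n3^ne^{-Cn/2}$. For $a=0$, the same estimate applies without conditioning. ∎

### C. Upper bounds in Theorems 2 and 3

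Let $\|z\|_2\le1$ and take $u$ from Lemma 5. Among the $n-k$ positions that carry $u_{\overline T}$, set the $\lceil c_1\theta^2n\rceil$ smallest entries to zero. If $c_1=c_1(\lambda)\le\frac14$ is small, we still have $\|z-Au\|_2\le\theta\|z\|_2$. By Lemma 1,
$$\|u_{\overline T}\|_q^q\le n^{1-q/2}(1-\rho-c_1\theta^2)C^q.$$

The vector $h$ in (4) has $\|Ah\|_2\le C$. Put $r=\|h\|_2$. The inequality $a^q\le1+qa^2/2$ gives $\|h_T\|_q^q\le(k+qn/2)(r/\sqrt n)^q$.

Fix $0<\varepsilon\le(1-2\rho)/2$. Either $r\le C/\tau(\varepsilon)$, or Lemma 4 applies and (4) becomes
$$r^q(1-2\rho-\varepsilon-Cq)\le(1-\rho-c_1\theta^2)C^q.$$
Consequently, with $C$ independent of $\varepsilon$,
$$K_q(A,k,\theta)\le\frac C{\tau(\varepsilon)}+C\Big(\frac{1-\rho-c_1\theta^2}{1-2\rho-\varepsilon}\Big)^{1/q}.\tag{6}$$

It remains to choose $\varepsilon$.

1. *The case $\theta=0$, $\rho>0$.* Take $\varepsilon=2Hq/\ln\frac{1-\rho}{1-2\rho}$. Both terms of (6) are at most $C\Phi(q)$.
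2. *The case $\theta=0$, $\rho=0$.* Take $\varepsilon=\sqrt{Hq}+\frac q4\ln\frac1q$. As $q\to0$, we have $H/\varepsilon=\sqrt{H/q}-\frac14\ln\frac1q+o(1)$. Hence
$$e^{\varepsilon/q}=\Phi(q),\qquad c\,\Phi(q)\le1/\tau(\varepsilon)\le C\,\Phi(q).\tag{7}$$
Since $\varepsilon^2\le Cq$, also $(1-\varepsilon)^{-1/q}\le C\Phi(q)$.
3. *The case $c_1\theta^2>\rho$.* Take $\varepsilon=\min\{c_1\theta^2-\rho,(1-2\rho)/2\}$. The fraction in (6) is at most 1, so $K_q$ is bounded. ∎

### D. Lower bounds in Theorems 2 and 3

We reserve a small part of the randomness of $A$ to make the noise generic. For $t>1$, write
$$A=\sqrt{1-t^{-2}}\,A'+t^{-1}A'',$$
where $A',A''$ are independent copies of $A$. Let $\theta_0=e^{-C_*/\rho}$ when $\rho>0$. Put $\mu=1-\rho$ if $\theta=0$, and $\mu=1-3\rho/2$ if $0<\theta\le\theta_0$.

With a small constant $c_2$, choose $t$, a unit vector $g$ and a set $T$ as follows.

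- If $\rho=0$, let $t=c_2\Phi(q)$ and $T=\emptyset$. With $\varepsilon$ as in (7), Lemma 3 provides w.h.p. a $(1-\varepsilon)n$-sparse $g$ with $\|A'g\|_2\le1/t$.
- If $\rho>0$, let $t=c_2(\mu/(1-2\rho))^{1/q}$. Let $g$ be a null vector of $A'$ supported on the first $n+1$ coordinates, and let $T$ index its $k$ largest entries.

In both cases $g$ and $T$ depend only on $A'$. Define
$$x=-tg_T,\qquad z=tAg,\qquad B=A(I-gg^\top).$$
Then $y=tAg_{\overline T}$, so
$$\|\hat x\|_q^q\le\|tg_{\overline T}\|_q^q.\tag{8}$$
Also $A=B+zg^\top/t$ and $z=\sqrt{t^2-1}\,A'g+A''g$. Given $A'$ and $B$, the vector $z$ is Gaussian with covariance $I/n$. W.h.p., $\|z\|_2\le3$ and $\sigma(B)\le C$.

Write $h=\hat x-x$. We claim that, w.h.p., every minimizer with $\|h\|_2\le t/2$ satisfies
$$\|\hat x_{\overline T}\|_q^q\ge n^{1-q/2}(\mu-Cq),\tag{9}$$
with $C$ independent of $t$. To prove this, put $\beta=1-\langle g,h\rangle/t\in[\frac12,\frac32]$. Feasibility of $\hat x$ reads $\|Bh-\beta z\|_2\le\theta\|z\|_2$.

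*1) Proof of (9) for $\theta=0$.* By Lemma 1, $\hat x$ is supported on an $n$-set $S$, and $B_S\hat x_S=Bx+\beta z$.

Almost surely, $B_S$ is invertible unless $\operatorname{supp}(g)\subseteq S$. That inclusion is possible only when $\rho=0$. In that case $x=0$, and almost surely $z\notin\operatorname{range}B_S$. So we may assume that $B_S$ is invertible, and
$$\hat x_S/\beta=B_S^{-1}z+\beta^{-1}B_S^{-1}Bx.$$

The conditional covariance of $\sqrt n\,\sigma(B)B_S^{-1}z$ dominates $I$. This vector is therefore distributed as a standard Gaussian vector plus an independent one. Lemma 6, a union over $S$, and rescaling give $\Psi(\sqrt n\,\hat x_S)\le Cqn$. Since $|S\setminus T|\ge n-|T|$, (9) follows.

*2) Proof of (9) for $0<\theta\le\theta_0$.* Let $S=T\cup\{j:|\hat x_j|\ge\theta_0/\sqrt n\}$. Then $\operatorname{dist}(z,\operatorname{range}B_S)\le C\theta_0$, with $C=C(\lambda)$. By Lemma 2(3), the probability that this holds for some set of size at most $(1-\rho/2)n$ is at most
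$$2^p(C\theta_0/\sqrt\rho)^{\rho n/2}.$$
This tends to zero if $C_*$ is large. Hence $|S|>(1-\rho/2)n$, which gives (9).

*3) Conclusion for $\rho=0$.* By Lemma 1 and (7), the right side of (8) is at most
$$n^{1-q/2}c_2^qe^\varepsilon(1-\varepsilon)^{1-q/2}\le n^{1-q/2}(2c_2)^q.$$
For small $c_2$ this contradicts (9). Thus $\|h\|_2>t/2$, and $K_q\ge t/6$.

*4) Conclusion for $\rho>0$.* Measure all quantities $\|\cdot\|_q^q$ in units of $n^{1-q/2}t^q$, and put $r=\|h\|_2/t$. By (8) and Lemma 1,
$$\|\hat x\|_q^q\le1-\rho+Cq.\tag{10}$$

Since $A'g_T=-A'g_{\overline T}$, Lemma 3 gives $\|g_{\overline T}\|_2\ge c$, and hence $g_k^*\ge c/\sqrt n$. All but $Cr^2n$ entries of $\hat x_T$ therefore have magnitude at least $ct/\sqrt n$. It follows that
$$\|\hat x_T\|_q^q\ge\rho-Cr^2-Cq.\tag{11}$$

If $r\le\sqrt q$, then (9) and (11) give
$$\|\hat x\|_q^q\ge\rho-Cq+c_2^{-q}(1-2\rho-Cq).$$
As $c_2^{-q}\ge1+q\ln(1/c_2)$, this contradicts (10) for small $c_2$.

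Now let $\sqrt q<r\le c_3$, where $Cc_3^2\le\rho/4$. The ratio $\|Ah\|_2/\|h\|_2$ is at most $6/(t\sqrt q)$, which tends to zero with $q$. So Lemma 4 applies with $\varepsilon=\rho/4$. Together with (11), it gives
$$\|\hat x\|_q^q\ge\tfrac34\rho-Cq+q^{q/2}\big(1-\tfrac54\rho-Cq\big).$$
The right side tends to $1-\rho/2$ as $q\to0$, which again contradicts (10). Hence $r>c_3$, and $K_q\ge c_3t/3$. ∎

### E. Proof of Theorem 4

Let $T$ index the $k$ largest entries of $x$, and put $\nu=\|x_{\overline T}\|_2+\|z\|_2$. For $|S|=n$, the solution of $Av=y$ supported on $S$ is $x_S+w$, where
$$w=A_S^{-1}(Ax_{\overline S}+z).$$
The matrix $A_S$ is independent of $Ax_{\overline S}+z$. So either $w=0$ almost surely, or its direction is uniform and can be written as $G/\|G\|_2$ with $G$ standard Gaussian. In the latter case,
$$\frac{\sqrt n}{\|w\|_2}(x_S+w)=\frac{\sqrt n}{\|G\|_2}\Big(G+\frac{\|G\|_2}{\|w\|_2}x_S\Big).$$
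We have $\|G\|_2\le C\sqrt n$ except with probability $4^{-p}$. By Lemma 6, w.h.p. the displayed vector has $\Psi\le Cqn$ for all such $S$ simultaneously.

By Lemma 1, $\hat x=x_S+w$ for some $S$. Apply Lemma 3 to the identity $Ax_{T\setminus S}=Aw-Ax_{\overline T\setminus S}-z$. This gives
$$\|\hat x-x\|_2\le C(\|w\|_2+\nu).\tag{12}$$
We may therefore assume $\|w\|_2>\nu$, and rescale so that $\|w\|_2=\sqrt n$. Then $\Psi(\hat x_S)\le Cqn$.

Take $u$ from Lemma 5 with $Au=Ax_{\overline T}+z$. The vector $x_T+u$ is feasible, and $\|u\|_2\le C\nu$. By (12), $\|x_T+u_T-\hat x_T\|_1\le Cn$. For $a,d\ge0$ we have $(a+d)^q-a^q\le qd+(1-a^q)_+$. Hence
$$\|x_T+u_T\|_q^q-\|\hat x_T\|_q^q\le Cqn+|T\setminus S|.$$
On the other hand, $\|\hat x_{\overline T}\|_q^q\ge|S\setminus T|-Cqn$. Since $|S\setminus T|-|T\setminus S|=n-k$, minimality of $\hat x$ and Lemma 1 yield
$$n-k-Cqn\le\|u_{\overline T}\|_q^q\le(n-k)(C\nu/\sqrt n)^q.$$
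Thus $\|w\|_2=\sqrt n\le C\nu$, and (12) completes the proof. ∎

## V. Conclusion

A small exponent $q$ improves exact recovery, but it makes $\ell_q$ minimization sensitive to noise that the constraint does not allow for. We determined this sensitivity up to constant factors for every matrix in general position and, with dimension-free constants, for Gaussian matrices at radius zero. It disappears when the signal and the noise are independent of the Gaussian matrix. Theorem 3 locates the Gaussian transition only between $e^{-C/\rho}$ and $C\sqrt\rho$. Its exact position, and the regime $p/n\to\infty$, are not settled here.
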